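# Uniform (in)consistency of overfitted Gaussian location mixtures: a sharp threshold on the line and counterexamples in higher dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overfitted Bayesian mixtures are inconsistent for the number of clusters, and two remedies are available when the true mixing measure is fixed. A Dirichlet parameter below $d/2$ empties the extra components, and the Merge-Truncate-Merge algorithm recovers the true number $K_0$ of components. We study whether these guarantees can be made uniform in the true mixing measure, for Gaussian location mixtures with known covariance and bounded means. In dimension $d=1$, extra components are emptied uniformly if and only if the Dirichlet parameter is at most $1/(2K_0)$. When $d\ge2$ and $K_0$ exceeds a large constant depending only on $d$, no fixed Dirichlet parameter empties them uniformly. For $d\ge 2$ and large $K_0$, we also construct $K_0$-component mixtures, depending on the sample size $n$, whose Bayes factor favours $K_0+1$ components by a power of $n$. This power can be made arbitrarily large by increasing $K_0$. We deduce lower bounds on the merging radius that Merge-Truncate-Merge needs.

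**Keywords:** Bayes factor; Dirichlet multinomial process; Merge-Truncate-Merge; Uniform consistency

## 1 Introduction

**Motivation.** When the number $K_0$ of components of a mixture is unknown, one may fit $K>K_0$ components and let the posterior discard the surplus. Alamichel, Bystrova, Arbel and Kon Kam King (2022), extending Miller and Harrison (2014), show that counting occupied clusters in such a model is inconsistent. They then justify two remedies for the Dirichlet multinomial process. Their Proposition 3 shows that the emptying theorem of Rousseau and Mengersen (2011) applies. Their Proposition 5 shows that the Merge-Truncate-Merge (MTM) algorithm of Guha, Ho and Nguyen (2021) applies.

Both results fix the true mixing measure, so the sample size at which they take effect may depend on it. Some such dependence is unavoidable, because very close components cannot be distinguished. That obstruction only forces underestimation. One may still ask that a procedure should not report more components than there are, wherever the true components lie. This article examines that requirement.

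**Pointwise and uniform results on Bayesian mixtures.** The threshold $d/2$ of Rousseau and Mengersen (2011) concerns a fixed truth. So do the consistency results of Guha et al. (2021) for MTM and for mixtures of finite mixtures (MFM), and the recent emptying theorem of Ascolani (2026) for the Dirichlet process. In practice, Dirichlet parameters far below $d/2$ are recommended (van Havre et al., 2015; Malsiner-Walli et al., 2016).

Heinrich and Kahn (2018) show that uniform and pointwise estimation rates differ in finite mixtures; see also Wu and Yang (2020) and Doss et al. (2023). We borrow their device of colliding atoms with matching moments. Gassiat and Naulet (2026) give minimax bounds for order estimation under separation. The closest uniform Bayesian result that we know is Theorem 2.1 of Ohn and Lin (2023). It rules out overestimation on the line when the prior penalizes each additional component by a sufficiently large power of $n$.

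**Contributions and outline.** For Gaussian location mixtures with known covariance and bounded means, we prove the following (see Table 1).

- In any dimension, uniform emptying fails when the Dirichlet parameter $\bar\alpha$ exceeds $(d-1)/2+1/(2K_0)$ (Proposition 1). On the line it holds for all remaining values, including the critical one (Proposition 5).
- For $d\ge2$ and $K_0$ large, it fails for every $K>K_0$ and every $\bar\alpha>0$ (Proposition 2). Bayes factors, and hence MFM, can also overestimate $K_0$ (Proposition 3).
- In the examples of Propositions 1 and 2, MTM overestimates $K_0\ge2$ unless its radius is polynomially larger than $n^{-1/4}$ (Proposition 4). On the line and below the threshold, a logarithmic enlargement suffices (Proposition 6).

*Table 1: Guarantees against overestimation. MTM is run with $r=2$ and radius $n^{-1/4}(\log n)^{K_0+1}$. Bold entries are proved here.*

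| | Fixed truth | Uniform, $d=1$ | Uniform, $d\ge2$, $K_0$ large |
|---|---|---|---|
| Emptying | yes if $\bar\alpha<d/2$ | **iff** $\bar\alpha\le\frac1{2K_0}$ | **no, for every** $\bar\alpha$ |
| MTM, $K_0\ge2$ | yes | **yes if** $\bar\alpha<\frac1{2K_0}$, **no if** $\bar\alpha>\frac1{2K_0}$ | **no, for every** $\bar\alpha$ |
| MFM | yes | yes, with a prior depending on $n$ | **no, for every fixed prior charging** $K_0+1$ |

Section 2 describes the model. Sections 3 and 4 give the negative and positive results, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 Bayesian mixture models and mixing measures

### 2.1 Dirichlet multinomial process

Let $\Theta=[-R,R]^d$, and let $\mathcal G_k$ be the set of probability measures on $\Theta$ with at most $k$ atoms. The following condition is in force throughout.

**Condition 1.** The mixture density is $f_G(x)=\int\varphi(x-\theta)\,G(\mathrm d\theta)$, where $\varphi$ is the standard normal density on $\mathbb R^d$. Under the prior $\Pi$,
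$$G=\sum_{i=1}^Kw_i\delta_{\theta_i},\qquad w\sim\mathrm{Dir}(\bar\alpha,\dots,\bar\alpha),\qquad\theta_i\overset{\rm iid}\sim\pi,$$
with weights independent of atoms. The density $\pi$ is bounded above and below by positive constants on $\Theta$. None of $K,\bar\alpha,\pi$ depends on $n$.

This is the Dirichlet multinomial process with concentration $\alpha=K\bar\alpha$. We write $m_K(X_{1:n})$ for its marginal likelihood. An MFM adds a prior on $K$, and may use a different $\bar\alpha$ for each $K$.

### 2.2 Uniform emptying

Fix $0<R_0<R$. The data are i.i.d. from $f_{G_0}$, where $G_0$ ranges over the measures with at most $K_0$ atoms, all in $[-R_0,R_0]^d$. For $K>K_0$, let $w_{\rm ex}(G)$ be the sum of the $K-K_0$ smallest weights. The prior *empties uniformly* if, for every $\eta>0$,
$$\sup_{G_0}\ \mathbb E_{G_0}\Pi\big(w_{\rm ex}(G)>\eta\mid X_{1:n}\big)\longrightarrow0 .$$

Our counterexamples do not use small true weights. A *sequence of truths* is a sequence $G_{0,n}$ of such measures with exactly $K_0$ atoms and weights bounded away from zero. Limits along it are in $P_{G_{0,n}}$-probability.

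We write $\mathcal S(k,\eta,b)$ for the set of $G$ having $k$ atoms with weights at least $\eta$ and pairwise distances at least $\eta b$. On $\mathcal S(K_0+1,\eta,b)$ we have $w_{\rm ex}(G)\ge\eta$.

### 2.3 Merge-Truncate-Merge algorithm

MTM takes a posterior draw $G$, a radius $\omega_n$ and constants $c>0$, $r\ge1$. Its first stage visits the atoms in a random order, and merges an atom into an earlier one when their distance is at most $\omega_n$. This gives $\sum_i p_i\delta_{\gamma_i}$ with $p_1\ge p_2\ge\cdots$.

The second stage discards the atoms with $p_i\le(c\omega_n)^r$. It then discards $\gamma_i$ if a remaining $\gamma_j$ with $j<i$ satisfies $p_i\|\gamma_i-\gamma_j\|^r\le(c\omega_n)^r$. The output $\tilde K$ is the number of retained atoms.

## 3 Inconsistency results

### 3.1 Failure of the threshold $d/2$

For a fixed $G_0$ and a regular kernel, Theorem 1 of Rousseau and Mengersen (2011) bounds $w_{\rm ex}(G)$ a posteriori by $n^{-1/2}$ times a power of $\log n$ whenever $\bar\alpha<d/2$. When true atoms are close, all fitted components can survive in part of this range.

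**Proposition 1** (All components survive). *Let $K>K_0\ge1$, and let $(s_1,\dots,s_d)$ be either*

*(a) $(K_0,1,\dots,1)$, or*

*(b) $(s,\dots,s)$ for an integer $s\ge1$ with $K_0\ge\binom{d+2s-1}{d}$.*

*If $\bar\alpha>\sum_\ell1/(2s_\ell)$, there is a sequence of truths along which, for every $\eta_n\to0$,*
$$\Pi\big(\mathcal S(K,\eta_n,n^{-1/(4s_1)})\mid X_{1:n}\big)\longrightarrow1 .$$
*In particular, uniform emptying fails if $\bar\alpha>(d-1)/2+1/(2K_0)$.*

### 3.2 Failure of every threshold in dimension two and higher

Proposition 1 leaves open the possibility of a small but positive threshold for each $d$ and $K_0$. Our main example excludes it.

**Proposition 2** (Dirichlet multinomial process). *For each $d\ge2$ there is an integer $k_d$ with the following property. For all $K>K_0\ge k_d$ and all $\bar\alpha>0$, there is a sequence of truths along which, for every $\eta_n\to0$,*
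$$\Pi\big(\mathcal S(K_0+1,\eta_n,n^{-1/8})\mid X_{1:n}\big)\longrightarrow1 .$$

Giving positive prior probability to exactly $K_0$ components does not remove the problem.

**Proposition 3** (Mixtures of finite mixtures). *For each $d\ge2$ and $\gamma>0$, and all $K_0$ large enough in terms of $d$ and $\gamma$, there is a sequence of truths along which*
$$m_{K_0+1}(X_{1:n})>n^\gamma\max_{K\le K_0}m_K(X_{1:n})$$
*with probability tending to one, for any fixed Dirichlet parameters in these models. Hence an MFM satisfies $\Pi(K\le K_0\mid X_{1:n})\to0$ whenever $n^\gamma\,\Pi(K=K_0+1)\to\infty$.*

Propositions 1 to 3 are proved in Appendix B. We describe informally the planar example behind the last two. Let $\varepsilon\approx n^{-1/2}$ be the precision with which the data determine the moments of $G$.

The truth has $j$ atoms on a short horizontal segment, and three more atoms just above each of $q$ marked sites of that segment. The $j$ atoms can be replaced by $j+1$ atoms with the same moments up to order $2j-1$, of which $q$ fall on the marked sites. When $j$ is large, an ordinary atom on the segment can move in a region of area about $\varepsilon^{1/2}$, whereas an atom at a site has area about $\varepsilon^{3/8}$.

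The replacement removes $q-1$ ordinary atoms and adds $q$ atoms at sites. It therefore multiplies the prior mass by about $\varepsilon^{3q/8-(q-1)/2}$, which is large when $q>4$. The proof establishes this comparison and shows that no other configuration of $K_0$ atoms does better than the truth.

### 3.3 Consequences for Merge-Truncate-Merge

**Proposition 4.** *Fix $c>0$ and $r\ge1$. Along the sequence of Proposition 1, $\Pi(\tilde K=K\mid X_{1:n})\to1$ whenever $\omega_n=o(n^{-1/(4s_1)})$. Along the sequence of Proposition 2, $\Pi(\tilde K>K_0\mid X_{1:n})\to1$ whenever $\omega_n=o(n^{-1/8})$.*

*Proof.* Let $\eta>(c\omega_n)^r$. An atom of $G$ with weight at least $\eta$ lies within $K\omega_n$ of some $\gamma_i$ with $p_i\ge\eta$. If $\gamma_i$ is discarded, it lies within $c\omega_n\eta^{-1/r}$ of some $\gamma_j$ with $j<i$. Iterating, the original atom lies within $K\omega_n(1+c\eta^{-1/r})$ of a retained atom. Thus $\tilde K\ge k$ on $\mathcal S(k,\eta,b)$ once $\eta b$ exceeds twice this distance. Apply Propositions 1 and 2 with $\eta_n\to0$ slowly enough. $\square$

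Alamichel et al. (2022) use the radius $\omega_n=(\log n/n)^{1/4}$. With this radius and any $\bar\alpha>1/4$, there are two-component truths on the line for which MTM returns all $K$ fitted components.

## 4 Consistency results

### 4.1 Emptying extra components

On the line, Proposition 1 is sharp. The next result needs neither separation of the true atoms nor a lower bound on their weights.

**Proposition 5** (Sharp threshold). *Let $d=1$ and $K>K_0\ge1$. The prior empties uniformly if and only if $\bar\alpha\le1/(2K_0)$. If $\bar\alpha<1/(2K_0)$, then*
$$\sup_{G_0}\ \mathbb E_{G_0}\Pi\Big(w_{\rm ex}(G)>\frac{(\log n)^{2K_0+1}}{\sqrt n}\ \Big|\ X_{1:n}\Big)\longrightarrow0 .$$

So a univariate Dirichlet multinomial process empties uniformly for every $K_0<K$ exactly when $\alpha\le K/(2K-2)$. The choice $\alpha=1/2$ works for all $K$.

The proof is in Appendix C. We select $K_0+1$ components and fix their moments up to order $2K_0$, which leaves one free parameter $\tau$. Its conditional prior density is comparable to $P(\tau)^{-\bar\alpha}$, where $P$ is a polynomial of degree at most $2K_0$. When $2K_0\bar\alpha<1$, such a density cannot concentrate on a set of small length, whatever the coefficients of $P$.

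### 4.2 Merge-Truncate-Merge algorithm

**Proposition 6.** *Let $d=1$, $K>K_0$ and $\bar\alpha<1/(2K_0)$. Run MTM with $r=2$, any fixed $c>0$, and $\omega_n\ge n^{-1/4}(\log n)^{K_0+1}$. Then $\sup_{G_0}\mathbb E_{G_0}\Pi(\tilde K>K_0\mid X_{1:n})\to0$.*

*Proof.* After the first stage, at most $K_0$ atoms contain one of the $K_0$ heaviest components. Every other atom has weight at most $w_{\rm ex}(G)$. By Proposition 5, this is below $(c\omega_n)^2$ with probability tending to one uniformly, and then these atoms are discarded. $\square$

## 5 Discussion

Our truths vary with $n$, so the examples are compatible with the pointwise theorems cited above. They show that the sample size needed to avoid overestimation is unbounded over the parameter space.

The data and the posterior do contain enough information to avoid it. With the moment distance $D$ of Appendix A, report the least $k$ for which a posterior draw lies within $M\sqrt{\log n/n}$ of $\mathcal G_k$. This is a minimum distance rule in the spirit of Heinrich and Kahn (2018). For large $M$, Lemma 1(d) shows that it avoids overestimation uniformly, for every $d$ and $\bar\alpha$. By Lemma 3(iii), it returns exactly $K_0$ along the sequence of Proposition 3.

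The constant $k_d$ is large and has not been optimized: the proof gives about $2\times10^4$ for $d=2$. For $d\ge2$ and small $K_0\ge2$ we have only the necessary conditions of Proposition 1. We have not treated other kernels, unknown covariances or the Pitman–Yor multinomial process.

## Appendix A: Standard tools

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed parameters. They do not depend on $n$, $\varepsilon$ or the mixing measures.

Fix an integer $\bar K\ge\max(K,K_0+1)$. For $G,G'\in\mathcal G_{\bar K}$, put
$$D(G,G')=\max_{|v|\le2\bar K-1}\Big|\int\theta^v\,\mathrm d(G-G')\Big|,\qquad B(\varepsilon)=\{G:D(G,G_0)\le\varepsilon\}.$$
Doss et al. (2023, equation (1.15) and Section 4.1) prove that, uniformly on $\mathcal G_{\bar K}$, the squared Hellinger distance and the $\chi^2$ divergence satisfy
$$d_H^2(f_G,f_{G'})\asymp\chi^2(f_G\|f_{G'})\asymp D(G,G')^2.\tag{1}$$
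Write $L(G)=\prod_{i\le n}f_G(X_i)/f_{G_0}(X_i)$ and $\mathbb E_0=\mathbb E_{G_0}$.

**Lemma 1.** *The following hold uniformly in $G_0$.*

*(a) If $p$ is a polynomial of bounded degree with largest absolute coefficient $\|p\|$, then $|\int p\,\mathrm d(G-G')|\lesssim\|p\|\,D(G,G')$.*

*(b) $\mathbb E_0[(\int L\,\mathrm d\Pi)^{-1}]\le e^{Cn\varepsilon^2}/\Pi(B(\varepsilon))$, where $C$ does not depend on the prior.*

*(c) For $M\ge C$ there is a test $\psi$ with $\mathbb E_0\psi\le Ce^{-cM^2}$, and $\mathbb E_G(1-\psi)\le e^{-cnD(G,G_0)^2}$ whenever $\sqrt n\,D(G,G_0)\ge M$.*

*(d) Let $F=B(M\sqrt{\log n/n})^c$. For any $a>0$ and $M$ large enough, $\int_FL\,\mathrm d\Pi\le n^{-a}$ with probability tending to one. If $K\ge K_0$, then $\int L\,\mathrm d\Pi\ge n^{-C}$ with probability tending to one, and so $\mathbb E_0\Pi(F\mid X_{1:n})\to0$ for large $M$.*

*Proof.* (a) Using Hermite polynomials, write $\int p\,\mathrm dG=\int\tilde pf_G$ for a polynomial $\tilde p$ with $\|\tilde p\|\lesssim\|p\|$. Apply Cauchy–Schwarz and (1).

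(b) Restrict the integral to $B(\varepsilon)$, apply Jensen's inequality, and use $\mathbb E_0L(G)^{-1}=(1+\chi^2(f_{G_0}\|f_G))^n$.

(c) By (1), the model embeds bi-Lipschitz in a Euclidean space, so its local Hellinger covering numbers are bounded. The claim is then the Le Cam–Birgé bound (Ghosal et al., 2000, Theorem 7.1).

(d) For the first claim, use (c) with $M\sqrt{\log n}$ and Markov's inequality. For the second, write $G_0$ with $K$ components, allowing zero weights. The parameters within $n^{-1/2}$ of these have prior mass at least a fixed power of $1/n$, and they lie in $B(Cn^{-1/2})$. Now apply (b). $\square$

We also use two classical identities. Let $\mu=\sum_{i=1}^kw_i\delta_{\theta_i}$ be a positive measure on $\mathbb R$ with distinct atoms and moments $\mu_a$, and let $P=\prod_{i<i'}(\theta_i-\theta_{i'})^2$. Then $\mu_0,\dots,\mu_{2k-1}$ determine $\mu$, and
$$\Big|\det\frac{\partial(\mu_0,\dots,\mu_{2k-1})}{\partial(w,\theta)}\Big|=P^2\prod_iw_i,\qquad\det(\mu_{a+b})_{0\le a,b<k}=P\prod_iw_i.\tag{2}$$

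## Appendix B: Proofs of the results of Section 3

### B.1 Proof of Proposition 1

Put $\varepsilon=n^{-1/2}$ and rescale coordinate $\ell$ of each atom by $\theta_{i\ell}=\varepsilon^{1/(2s_\ell)}x_{i\ell}$. For a multi-index $v$, let $[v]=\sum_\ell v_\ell/(2s_\ell)$. Define
$$\mathcal V=\{v:0<[v]<1\},\qquad r_v=\varepsilon^{1-[v]},\qquad\mu(w,x)=\Big(\sum_iw_ix_i^v\Big)_{v\in\mathcal V}.$$
Let $\Gamma$ be the measure $\prod_iw_i^{\bar\alpha-1}\,\mathrm dw\,\mathrm dx$ on the product of the simplex and $(\mathbb R^d)^K$. On its support, the prior is comparable to $J\Gamma$, where $J$ is the Jacobian of the rescaling.

*Choice of shapes.* At a point with positive weights, $\mu$ is a submersion provided no nonzero polynomial in the span of $1$ and $(x^v)_{v\in\mathcal V}$ vanishes with its gradient at all atoms. There is such a point with $K_0$ distinct atoms.

In case (b), choose atoms that contain an interpolation set for degree $2s-1$. In case (a), choose them on the first axis. The polynomials then have the form $p_1(x_1)+\sum_{\ell\ge2}x_\ell\,p_\ell(x_1)$, with $\deg p_1<2K_0$ and $\deg p_\ell<K_0$. Vanishing with the gradient at $K_0$ points of the axis forces every $p_\ell$ to be zero.

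Splitting one atom into coincident copies gives a $K$-component point at which $\mu$ is also a submersion. Hence there is a ball $O\subset\mathbb R^{\mathcal V}$ with two properties:

- Each $\mu^0\in O$ is the moment vector of a $K_0$-atom measure close to the chosen one. We take its rescaled version as $G_0$.
- Uniformly in $\mu^0\in O$, the points $(w,x)$ of a fixed compact set with $|\mu_v-\mu_v^0|\le r_v$ for all $v\in\mathcal V$ have $\Gamma$-measure $\gtrsim\prod_vr_v$.

These points lie in $B(C\varepsilon)$, since monomials with $[v]\ge1$ contribute $O(\varepsilon)$. Lemma 1(b) gives
$$\mathbb E_0\Big[\Big(\int L\,\mathrm d\Pi\Big)^{-1}\Big]\lesssim\Big(J\prod_vr_v\Big)^{-1}.\tag{3}$$

*An integrable envelope.* Let $Q(x)=1+\sum_\ell x_\ell^{2s_\ell}$ and $T=\sum_iw_iQ(x_i)$. The set $\{Q\le a\}$ has volume $\lesssim a^{\sum_\ell1/(2s_\ell)}$, so the hypothesis gives $\int Q^{-\bar\alpha}<\infty$.

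It follows that $\int e^{-T}\mathrm d\Gamma<\infty$. Indeed, eliminate a weight that is at least $1/K$. Its atom contributes at most $C\int e^{-Q/K}$. Each other component contributes at most
$$\int\!\!\int_0^\infty w^{\bar\alpha-1}e^{-wQ(x)}\,\mathrm dw\,\mathrm dx=C\int Q^{-\bar\alpha}.$$

Let $\zeta$ be the minimum of all $w_i$ and all $|x_{i1}-x_{i'1}|$ with $i\ne i'$. Since $\zeta>0$ almost everywhere, there is a nonincreasing function $g\ge1$ with $g(0+)=\infty$ and $\int g(\zeta)e^{-T}\mathrm d\Gamma<\infty$. Put
$$Z=T+\sum_v\frac{|\mu_v-\mu^0_v|}{r_v},\qquad I_n(\mu^0)=\int g(\zeta)e^{-Z}\,\mathrm d\Gamma .$$
Fubini's theorem gives $\int I_n(\mu^0)\,\mathrm d\mu^0\lesssim\prod_vr_v$. For each $n$ we can therefore choose $\mu^0\in O$ with $I_n(\mu^0)\lesssim\prod_vr_v$. This defines $G_{0,n}$.

*Conclusion.* Lemma 1(a) gives $Z\lesssim1+\sqrt n\,D(G,G_0)$. For fixed $M$, the test of Lemma 1(c) thus satisfies $\mathbb E_G(1-\psi)\le C_Me^{-Z}$ for every $G$. Hence
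$$\mathbb E_0\Big[(1-\psi)\int_{\zeta<\eta_n}L\,\mathrm d\Pi\Big]\lesssim\frac{C_M\,J\prod_vr_v}{g(\eta_n)}.$$
With (3), this gives $\limsup_n\mathbb E_0\Pi(\zeta<\eta_n\mid X_{1:n})\le Ce^{-cM^2}$. Let $M\to\infty$, and note that $\zeta\ge\eta_n$ implies $G\in\mathcal S(K,\eta_n,n^{-1/(4s_1)})$. $\square$

### B.2 The planar construction

Let $d\ge2$. Fix integers $q\ge2$ and $j\ge72q^2+48q$, and put $K_0=j+3q$. For small $\varepsilon>0$, define
$$\Delta=\varepsilon^{1/(2j)},\qquad\rho=\Delta^{6q},\qquad t=(\varepsilon/\rho)^{1/8}.$$
Then $\sqrt\varepsilon=\Delta^j$, $t\ge\varepsilon^{1/8}$, and $t/\Delta\to0$ as $\varepsilon\to0$.

Write $\theta=(x,y,z)$ with $z\in\mathbb R^{d-2}$, and put $\xi=x/\Delta$. For $s=1,\dots,q$, *site $s$* is the point $(2s\Delta,0)$. Its local coordinates are
$$u=(x-2s\Delta)/t,\qquad v=y/t^2.$$

Let $\nu_{\rm odd}$ and $\nu_{\rm even}$ give mass $2^{1-2j}\binom{2j}i$ to each odd, respectively even, $i\in\{0,\dots,2j\}$. These probability measures have $j$ and $j+1$ atoms. Their moments agree up to order $2j-1$, because a difference of order $2j$ annihilates polynomials of lower degree.

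Choose $\lambda>0$ so small that, for every nonzero polynomial $p$ of degree less than $j$,
$$(1-3q\lambda)\int p^2\,\mathrm d\nu_{\rm odd}>2\lambda\sum_{s=1}^qp(2s)^2.\tag{4}$$
Let $Y$ give mass $\lambda$ to each of the points $(-1,2)$, $(0,1)$, $(1,2)$ of the parabola $v=1+u^2$.

The truth $G_\varepsilon$ lies in the plane $z=0$. It consists of $(1-3q\lambda)\nu_{\rm odd}$, placed on the axis $y=0$ in the coordinate $\xi$, and one copy of $Y$ in the local coordinates of each site. It has $K_0$ atoms, whose weights do not depend on $\varepsilon$.

Replacing $\nu_{\rm odd}$ by $\nu_{\rm even}$ gives a measure $G'_\varepsilon$ with $K_0+1$ atoms and $D(G_\varepsilon,G'_\varepsilon)\lesssim\varepsilon$.

We use eight local moments, $\Phi(\mu)=(\int u^av^b\,\mathrm d\mu)_{(a,b)\in\mathcal I}$. The table lists $\mathcal I$ together with the exponents $e(a,b)=\min(8-a-2b,\,2b-a)$, which sum to $16$.

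| $(a,b)$ | (0,1) | (1,1) | (0,2) | (1,2) | (2,2) | (3,2) | (0,3) | (1,3) |
|---|---|---|---|---|---|---|---|---|
| $e(a,b)$ | 2 | 1 | 4 | 3 | 2 | 1 | 2 | 1 |

**Lemma 2.** *(i) Let $\mu$ be a finitely supported positive measure on the parabola with $\Phi(\mu)=\Phi(Y)$. Then $\mu$ has mass at most $5\lambda$ and at least three atoms. If it has exactly three, then $\mu=Y$.*

*(ii) As a function of three weights and three positions in the plane, $\Phi$ is a submersion at the positions of $Y$, for any positive weights.*

*Proof.* (i) Since $v\ge1$, the mass is at most $\int v\,\mathrm d\mu=5\lambda$. On the parabola, the functions $1,u,v,uv,u^2v,u^3v$ span the polynomials in $u$ of degree at most five. So $v\mu$ and $vY$ have the same $u$-moments up to order five. Integrating the square of a quadratic that vanishes on the support excludes fewer than three atoms. A three-atom measure is determined by these moments.

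(ii) Otherwise a nonzero combination of the eight monomials vanishes with its gradient at the three points. Write it as $vF$, where $F$ is in the span of $1,u,v,uv,u^2v,u^3v,v^2,uv^2$. Then $F$ also vanishes with its gradient there.

The polynomial $F(u,1+u^2)$ has degree at most five and three double roots, so it is zero. Hence
$$F=(v-1-u^2)\big(F_0(u)+vF_1(u)\big),\qquad\deg F_1\le1.$$
Since $F(u,0)$ has degree at most one, $F_0=0$. At the three points, $\partial_vF=vF_1(u)=0$. Thus $F_1=0$, a contradiction. $\square$

The next lemma compares prior masses. Balls are centred at $G_\varepsilon$.

**Lemma 3.** *There are $V=V(\varepsilon)>0$ and a constant $C_0$, neither depending on $\bar\alpha$, such that the following hold for each fixed $M$ and all small $\varepsilon$.*

*(i) If $K>K_0$, then $\Pi(B(C_0\varepsilon))\gtrsim V\varepsilon^{\bar\alpha(K-K_0-1)}$.*

*(ii) Suppose that $K=K_0$, or that $K>K_0$ and $\bar\alpha<1/6$. Then, for some $\eta>0$ independent of $\varepsilon$,*
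$$\Pi\big(B(M\varepsilon)\setminus\mathcal S(K_0+1,\eta,\varepsilon^{1/4})\big)\lesssim V\varepsilon^{q/8-d/2+\bar\alpha(K-K_0)}.$$

*(iii) No measure in $B(M\varepsilon)$ has fewer than $K_0$ atoms.*

*Proof.* Put $j'=j+1-q$ and
$$U(k)=\Delta^k\prod_{a=1}^{2k-1}\frac{\varepsilon}{\Delta^a}\ \prod_{a=0}^{k-1}\frac{\varepsilon}{\Delta^a}.$$
All factors of $U(j)/U(j')$ are at most one. The $q-1$ factors from the second product are at most $\sqrt\varepsilon$. Therefore
$$U(j)/U(j')\le\varepsilon^{(q-1)/2}.\tag{5}$$

**Step 1: the coordinates $z$.** This step is void when $d=2$. Let $\mathbf e(\theta)$ be the vector of monomials in $(x,y)$ of degree at most $2\bar K$. Put
$$H(G)=\int\mathbf e\mathbf e^\top\mathrm dG,\qquad\Lambda=\det\big(I+H(G_\varepsilon)/\varepsilon\big)^{-1/2}.$$
Fix the weights and planar positions of $G$, and suppose that its projection on $z=0$ is within $O(\varepsilon)$ of $G_\varepsilon$. By Lemma 1(a), $H(G)=H(G_\varepsilon)+O(\varepsilon)$.

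Consider one coordinate of $z$. Write its values as $z_i=\sigma_i\zeta_i$, where $\sigma_i=\min(1,\sqrt{\varepsilon/w_i})$. Let $A$ be the matrix with columns $w_i\sigma_i\mathbf e(\theta_i)/\varepsilon$.

If $G\in B(M\varepsilon)$, the moments of $z^2$ and $z\mathbf e$ give $|\zeta|\lesssim1$ and $|A\zeta|\lesssim1$. Conversely, impose these two bounds with a small constant on each coordinate of $z$. Then the atoms lie in $\Theta$, and all moments in $D$ that involve $z$ are $O(\varepsilon)$.

The set of such $\zeta$ has volume $\asymp\det(I+A^\top A)^{-1/2}=\det(I+AA^\top)^{-1/2}$. Moreover,
$$AA^\top=\sum_i\min\Big(\frac{w_i^2}{\varepsilon^2},\frac{w_i}{\varepsilon}\Big)\mathbf e(\theta_i)\mathbf e(\theta_i)^\top=H(G_\varepsilon)/\varepsilon+O(1).$$
So the positive matrices $I+AA^\top$ and $I+H(G_\varepsilon)/\varepsilon$ are comparable. In both the upper and the lower bound, integration over $z$ therefore contributes a factor of order
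$$\Big(\Lambda\prod_i\sigma_i\Big)^{d-2}.\tag{6}$$

**Step 2: proof of (i).** First let $K=K_0+1$. We regard $G'_\varepsilon$ as having four atoms at each site, namely those of $Y$ and one at $(u,v)=(0,0)$, and $j'$ further *axis atoms*. We perturb it in three stages.

(a) At each site, move the twelve parameters $(w,u,v)$ by at most $\rho$, in such a way that each $\Phi_{ab}$ changes by at most $\rho t^{e(a,b)}$. By Lemma 2(ii), the admissible set has volume $\gtrsim\rho^{12}t^{16}$. In the coordinates $(w,x,y)$, its volume is $\gtrsim\rho^{12}t^{28}$.

Consider the moment of $(x-2s\Delta)^ay^b$ over these four atoms. Its change is always $O(\rho t^{a+2b})$, with the extra factor $t^{e(a,b)}$ when $(a,b)\in\mathcal I$. For $b\ge2$, the change is thus $O(\rho t^8)=O(\varepsilon)$. For $b=1$, it is $O(\rho t^4\Delta^{a-2})$.

Now expand $x^a$ around each site and use $\rho t^4=\sqrt\varepsilon\,\Delta^{3q}$. The sites change the moments of $x^ay^b$ with $b\ge2$ by $O(\varepsilon)$. They change the moment of $x^ay$ by
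$$O\big(\sqrt\varepsilon\,\Delta^{q+a}\big).\tag{7}$$
They change the moments of $\xi$ by $O(\rho)$.

(b) Choose the weights and abscissas of the axis atoms so that the total mass is one, and so that the total moment of $\xi^a$ is within $\varepsilon/\Delta^a$ of its value under $G'_\varepsilon$ for $1\le a\le2j'-1$. These tolerances and $\rho$ are all at most $\Delta^{2q-1}$.

By (2) and the inverse function theorem, this can be done with perturbations of $(w,\xi)$ of size $O(\Delta^{2q-1})$. The admissible set has $(w,x)$-volume $\gtrsim\Delta^{j'}\prod_{a=1}^{2j'-1}\varepsilon/\Delta^a$. For $a\ge2j'$, the moment of $x^a$ changes by $O(\Delta^{2j'+2q-1})=O(\varepsilon)$.

(c) Choose the heights $y_i$ of the axis atoms so that the total moment of $x^ay$ is within $\varepsilon$ of its value under $G'_\varepsilon$ for $0\le a<j'$. The matrix $(w_i\xi_i^a)$ and its inverse are bounded. So the admissible set has volume $\asymp\prod_{a=0}^{j'-1}\varepsilon/\Delta^a$.

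By (7) and the identity $\varepsilon/\Delta^{j'-1}=\sqrt\varepsilon\,\Delta^q$, all admissible heights are $O(\sqrt\varepsilon\,\Delta^q)$. For $a\ge j'$, the moment of $x^ay$ therefore changes by $O(\sqrt\varepsilon\,\Delta^{q+j'})=O(\varepsilon)$. The axis atoms contribute $O(\varepsilon)$ to the moments with $b\ge2$.

All planar moments are now within $O(\varepsilon)$ of those of $G_\varepsilon$. The weights are bounded below, and hence so is the prior density. By (6), claim (i) holds with
$$V=(\rho^{12}t^{28})^q\,U(j')\,\big(\Lambda\varepsilon^{(K_0+1)/2}\big)^{d-2}.$$

For larger $K$, require the last $K-K_0-1$ weights to be at most $\varepsilon$. This event has probability $\gtrsim\varepsilon^{\bar\alpha(K-K_0-1)}$. It is independent of the first $K_0+1$ components after their weights are normalized, and these follow the $(K_0+1)$-component prior. On this event, the normalization changes moments by $O(\varepsilon)$. This proves (i).

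**Step 3: the shape of a measure in $B(M\varepsilon)$.** Let $g_s(x)=\prod_{s'\ne s}(\xi-2s')/(2s-2s')$. The coefficients of $g_s^6$, as a polynomial in $x$, are $O(\Delta^6/\rho)$. In the local coordinates of site $s$, Lemma 1(a) gives
$$\Big|\int u^av^bg_s^6\,\mathrm d(G-G_\varepsilon)\Big|\lesssim\Delta^6t^{8-a-2b}\qquad\text{for }G\in B(M\varepsilon).\tag{8}$$
At points with bounded local coordinates at site $s$, we have $g_s=1+O(t/\Delta)$. At points with bounded local coordinates at another site,
$$|u^av^bg_s^6|\lesssim(t/\Delta)^{6-a}.\tag{9}$$
Consequently, for $b\ge1$, $a\le4$ and $a+2b\le8$,
$$\int u^av^bg_s^6\,\mathrm dG=\int u^av^b\,\mathrm dY+o(1).\tag{10}$$

Take any sequence $\varepsilon\to0$ and any $G\in B(M\varepsilon)$ along it. Pass to a subsequence on which all weights converge, and all $\xi_i$ and all local coordinates converge in $[-\infty,\infty]$. Call an index *heavy* if its limiting weight is positive.

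Lemma 1(a) gives $\int\xi^{2j}\,\mathrm dG\lesssim1$. So heavy indices have finite limits of $\xi_i$. By Hölder's inequality, the other indices contribute $o(1)$ to the moments of $\xi$ of order less than $2j$. By Lemma 1(a) again, these moments converge to those of
$$(1-3q\lambda)\nu_{\rm odd}+3\lambda\sum_s\delta_{2s}.\tag{11}$$

Fix a site $s$. From (10) and $g_s^6\lesssim1+\xi^{2j}$, we get
$$\int(1+u^4v^2+v^4)\,g_s^6\,\mathrm dG\lesssim1 .$$
Each monomial indexed by $\mathcal I$ is $o(1+u^4v^2+v^4)$ as $|(u,v)|\to\infty$. This is clear when $u$ is bounded. When $|u|\to\infty$, compare with $u^4v^2$ for $b=2$, and use $2u^2|v|\le1+u^4v^2$ and $2u^2|v|^3\le u^4v^2+v^4$ for $b=1,3$. So indices with divergent local coordinates contribute $o(1)$ to (10) for $(a,b)\in\mathcal I$.

Equation (10) also gives $\int v^2(v-1-u^2)^2g_s^6\,\mathrm dG\to0$. A heavy index with finite limiting local coordinates therefore converges to the parabola or to the line $v=0$. Let $I_s$ be the set of heavy indices that converge to the parabola, and let $\mu_s$ be their limiting measure in $(u,v)$. We have shown that $\Phi(\mu_s)=\Phi(Y)$. By Lemma 2(i), $\mu_s$ has at least three atoms and mass $\lambda_s\le5\lambda$.

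The sets $I_s$ are disjoint. Let $\nu$ be the limiting measure, in the coordinate $\xi$, of the heavy indices outside them. By (11), its moments up to order $2j-1$ are those of
$$(1-3q\lambda)\nu_{\rm odd}+\sum_s(3\lambda-\lambda_s)\delta_{2s}.$$
By (4), $\int p^2\mathrm d\nu>0$ for every nonzero $p$ of degree less than $j$. Hence $\nu$ has at least $j$ atoms.

For each atom of $\nu,\mu_1,\dots,\mu_q$, select the index of largest limiting weight among those that form it. This selects at least $j+3q=K_0$ indices, which proves (iii).

The selected atoms are at mutual distances $\gtrsim t^2\ge\varepsilon^{1/4}$. Indeed, any two have different limits either in $\xi$ or in the local coordinates of a site at which one of them converges. If exactly $K_0$ indices are selected, then every $\mu_s$ equals $Y$, and consequently $\nu=(1-3q\lambda)\nu_{\rm odd}$.

Since the sequence was arbitrary, we obtain the following alternative. Let $w_*$ be the smallest weight of $G_\varepsilon$, and fix a small $\kappa_0\in(0,1/4)$. There is $\eta>0$ such that, for small $\varepsilon$, every $G\in B(M\varepsilon)\setminus\mathcal S(K_0+1,\eta,\varepsilon^{1/4})$ has $K_0$ *selected atoms* of weight at least $w_*/(2K)$, placed as follows:

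- $j$ axis atoms have $\xi$ within $\kappa_0$ of the respective atoms of $\nu_{\rm odd}$;
- at each site, three atoms have $(u,v)$ within $\kappa_0$ of the respective atoms of $Y$.

**Step 4: proof of (ii).** There are finitely many choices of selected indices, so fix one. Parametrize the simplex by omitting one axis weight. The factors $w_i^{\bar\alpha-1}$ of the selected atoms are bounded. We fix the weights and planar positions of the unselected atoms, and bound the volume available to the selected ones.

An axis atom has $|u|\asymp\Delta/t$ and $|g_s|\asymp1$. Since $\int u^4v^2g_s^6\,\mathrm dG\lesssim1$, it has $|v|\lesssim t^2/\Delta^2$. For $(a,b)\in\mathcal I$, its contribution to $\int u^av^bg_s^6\,\mathrm dG$ is thus $O(t^{2b-a}\Delta^{-6})$.

Combine this with (8) and (9). The contribution of the three selected atoms at site $s$ must lie in an interval of length $O(t^{e(a,b)}\Delta^{-6})$, which is determined by the unselected atoms. After the change of variable $w\mapsto wg_s^6$, whose Jacobian tends to one, these eight contributions are the coordinates of $\Phi$.

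For $\kappa_0$ small, Lemma 2(ii) and compactness bound the $(w,u,v)$-volume by $Ct^{16}\Delta^{-48}$. The $(w,x,y)$-volume is therefore $\lesssim t^{25}\Delta^{-48}$ for each site.

Now fix the site atoms too. The axis atoms have fixed total mass, and their moment of $\xi^a$ lies in an interval of length $O(\varepsilon/\Delta^a)$ for $1\le a\le2j-1$. Given their weights and abscissas, $\sum_iw_i\xi_i^ay_i$ lies in an interval of length $O(\varepsilon/\Delta^a)$ for $0\le a<j$. By (2) and the Vandermonde determinant, their $(w,x,y)$-volume is $\lesssim U(j)$.

By (6), the coordinates $z$ of all $K$ atoms contribute $\lesssim(\Lambda\varepsilon^{K_0/2})^{d-2}$, uniformly in the planar variables.

It remains to integrate over the unselected atoms, if there are any. The polynomial $Q(y)=y(y-t^2)(y-2t^2)$ vanishes on the support of $G_\varepsilon$, so each atom satisfies $wQ(y)^2\lesssim\varepsilon$. Each unselected atom therefore contributes at most
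$$C\varepsilon^{\bar\alpha}\int_{-R}^R|Q(y)|^{-2\bar\alpha}\,\mathrm dy\lesssim\varepsilon^{\bar\alpha},$$
by Hölder's inequality and $6\bar\alpha<1$.

Multiply these bounds and divide by $V\varepsilon^{\bar\alpha(K-K_0)}$. Using (5), $t\ge\varepsilon^{1/8}$ and $j\ge72q^2+48q$, the quotient is at most a constant times
$$t^{-3q}\,\Delta^{-72q^2-48q}\,\varepsilon^{(q-1)/2}\,\varepsilon^{-(d-2)/2}\le\varepsilon^{q/8-d/2}.$$
This proves (ii). $\square$

### B.3 Proofs of Propositions 2 and 3

Take $G_{0,n}=G_\varepsilon$ with $\varepsilon=\kappa\sqrt{\log n/n}$. Choose $\kappa>0$ so small that the exponential factor in Lemma 1(b), for the ball $B(C_0\varepsilon)$, is at most $n^{1/8}$. This choice does not depend on $\bar\alpha$. For $K>K_0$, Lemma 3(i) gives
$$\Big(\int L\,\mathrm d\Pi\Big)^{-1}=O_P\big(n^{1/8}\,V^{-1}\varepsilon^{-\bar\alpha(K-K_0-1)}\big).\tag{12}$$
Also $\int_FL\,\mathrm d\Pi=O_P(\Pi(F))$ for any deterministic sets $F$, because $\mathbb E_0L=1$.

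*Proof of Proposition 2.* Put $q=4d+8$, $s=3d+1$ and
$$k_d=\max\Big\{72q^2+51q,\ \binom{d+2s-1}d\Big\}.$$
If $\bar\alpha\ge1/6$, then $\bar\alpha>d/(2s)$, and Proposition 1(b) gives the result.

If $\bar\alpha<1/6$, use the construction with $j=K_0-3q$. By Lemma 1(d), the posterior concentrates on $B(M\varepsilon)$ for some fixed $M$. By (12) and Lemma 3(ii),
$$\Pi\big(B(M\varepsilon)\setminus\mathcal S(K_0+1,\eta,\varepsilon^{1/4})\mid X_{1:n}\big)=O_P(n^{1/8}\varepsilon)=o_P(1).$$
For large $n$ we have $\varepsilon^{1/4}\ge n^{-1/8}$ and $\eta\ge\eta_n$, which gives the claim. $\square$

*Proof of Proposition 3.* Choose $q$ with $q/8-d/2\ge2\gamma+1$, and let $K_0\ge72q^2+51q$. Take $j=K_0-3q$ and $\bar K=K_0+1$. For each $K\le K_0$, split the integral defining $m_K$ at $B(M\varepsilon)$.

For $M$ large, Lemma 1(d) shows that the outer part is $o_P(n^{-\gamma})\,m_{K_0+1}$. If $K<K_0$, the inner part is zero by Lemma 3(iii). If $K=K_0$, the set $\mathcal S(K_0+1,\eta,\varepsilon^{1/4})$ has prior mass zero. Lemma 3(ii), together with (12) for $K_0+1$ components, then bounds the inner part by
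$$O_P\big(n^{1/8}\varepsilon^{2\gamma+1}\big)\,m_{K_0+1}=o_P(n^{-\gamma})\,m_{K_0+1}.$$
The statement on MFM follows from Bayes' formula. $\square$

## Appendix C: Proofs of the results of Section 4

In this appendix $d=1$ and $\varepsilon_n=\sqrt{\log n/n}$.

**Lemma 4.** *For fixed $M$, let $W_n$ be the Lipschitz constant of $\log L$ on $B(M\varepsilon_n)$ with respect to $D$. Then $\mathbb E_0W_n\lesssim n\varepsilon_n$, uniformly in $G_0$.*

*Proof.* Let $F$ be an entire function, and interpolate it at the at most $2\bar K$ atoms of $G-G'$. Cauchy's formula for divided differences bounds the coefficients of the interpolating polynomial. This gives
$$\Big|\int F\,\mathrm d(G-G')\Big|\lesssim D(G,G')\oint_{|z|=R+1}|F(z)|\,|\mathrm dz|.\tag{13}$$

Put $a_G=f_G/f_{G_0}-1$. Apply (13) to $F(z)=\sum_i\{\varphi(X_i-z)/f_{G_0}(X_i)-1\}$. Its summands are centred and have bounded variance on the circle. So the Lipschitz constant of $G\mapsto\sum_ia_G(X_i)$ has expectation $O(\sqrt n)$.

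Applying (13) to $\varphi(x-z)/f_{G_0}(x)$ gives $|a_G(x)-a_{G'}(x)|\lesssim D(G,G')e^{C|x|}$. In particular, $|a_G(x)|\lesssim\varepsilon_ne^{C|x|}$ on the ball. We also have $1+a_G(x)\gtrsim e^{-C|x|}$.

The derivative of $\log(1+a)-a$ is $-a/(1+a)$. Hence the remainder $\log L(G)-\sum_ia_G(X_i)$ has Lipschitz constant $\lesssim\varepsilon_n\sum_ie^{C|X_i|}$, whose expectation is $O(n\varepsilon_n)$. $\square$

*Proof of Proposition 5.* Necessity is Proposition 1(a). For sufficiency, write $k=K_0$ and assume $\bar\alpha\le1/(2k)$. If the inequality is strict, put $\eta=(\log n)^{2k+1}/(K\sqrt n)$. In the critical case, let $\eta\in(0,1)$ be any fixed number.

If $w_{\rm ex}(G)>K\eta$, then at least $k+1$ weights are $\eta$ or more. By Lemma 1(d) and symmetry, it suffices to show that
$$\mathcal B=B(M\varepsilon_n)\cap\{w_1,\dots,w_{k+1}\ge\eta\}$$
has expected posterior probability tending to zero uniformly, for each fixed $M$.

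**Step 1: a one-dimensional conditional law.** Let $\mu=\sum_{i\le k+1}w_i\delta_{\theta_i}$. Condition on the other components, on the order of $\theta_1,\dots,\theta_{k+1}$, and on the moments $\mu_0,\dots,\mu_{2k}$. This fixes the Hankel determinant $H=\det(\mu_{a+b})_{0\le a,b\le k}$, the monic orthogonal polynomial $p_k$ of degree $k$, and $h=\int p_k^2\,\mathrm d\mu$.

We use Jacobi matrix coordinates, as in Dumitriu and Edelman (2002). By Gaussian quadrature, each value of $\mu_{2k+1}$ corresponds to exactly one positive measure with $k+1$ real atoms. These atoms are the eigenvalues of a symmetric tridiagonal matrix $J(\tau)$. Only its last diagonal entry $\tau$ varies, and $\tau$ is an affine function of $\mu_{2k+1}$. If $b_1,\dots,b_k$ are the off-diagonal entries, then
$$\mu_a=\mu_0\,(J^a)_{11},\qquad h=\mu_0(b_1\cdots b_k)^2.$$

The characteristic polynomial of $J(\tau)$ has coefficients affine in $\tau$. Its discriminant $P(\tau)=\prod_{i<i'}(\theta_i-\theta_{i'})^2$ is therefore a polynomial of degree at most $2k$. By (2), $\prod_{i\le k+1}w_i=H/P(\tau)$. The conditional prior density of $\tau$ is thus proportional to
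$$\frac{\prod_iw_i^{\bar\alpha-1}\pi(\theta_i)}{P^2\prod_iw_i}=H^{\bar\alpha-2}\,P(\tau)^{-\bar\alpha}\prod_i\pi(\theta_i).\tag{14}$$

**Step 2: localization.** Partition the $\tau$-axis into intervals of length $1/\log n$. Let $I$ be one that contains a point of $\mathcal B$. Let $p_0$ be a monic polynomial of degree $k$ whose roots lie in $[-R_0,R_0]$ and include the atoms of $G_0$. At that point of $\mathcal B$, the minimizing property of $p_k$ and Lemma 1(a) give
$$h\le\int p_0^2\,\mathrm d\mu\le\int p_0^2\,\mathrm dG\lesssim\varepsilon_n.$$
Hence $p_0(\theta_i)^2\lesssim\varepsilon_n/\eta=o(1)$ for $i\le k+1$, so these atoms are within $o(1)$ of $[-R_0,R_0]$. The eigenvalues are $1$-Lipschitz in $\tau$. For large $n$, they therefore remain in $\Theta$ throughout $I$.

Each entry $(J^a)_{1,k+1}$ is a polynomial in the entries of $J$ that is divisible by $b_1\cdots b_k$. The entries of $J$ are bounded on $I$. Thus
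$$\Big|\frac{\partial\mu_a}{\partial\tau}\Big|=\mu_0\Big|\sum_{i=0}^{a-1}(J^i)_{1,k+1}(J^{a-1-i})_{k+1,1}\Big|\lesssim h .$$
So $I$ has $D$-diameter $O(\varepsilon_n/\log n)$ and lies in $B(2M\varepsilon_n)$. With $W_n$ defined for this ball, the oscillation of $\log L$ on $I$ is at most $CW_n/(n\varepsilon_n)$.

Let $E\subset I$ be the set on which all $k+1$ weights are at least $\eta$. By (14), the conditional posterior probability of $\mathcal B$, given also $\tau\in I$, is at most
$$Ce^{CW_n/(n\varepsilon_n)}\ \frac{\int_EP^{-\bar\alpha}}{\int_IP^{-\bar\alpha}}.\tag{15}$$
The first factor does not depend on the conditioning. By Lemma 4, it is bounded in probability uniformly in $G_0$. It remains to bound the ratio by a deterministic sequence tending to zero.

**Step 3: the set $E$ is short.** On $E$ we have $p_k(\theta_i)^2\le h/\eta$ for all $i\le k+1$. Each of these atoms thus lies within $(h/\eta)^{1/(2k)}$ of one of the $k$ roots of $p_k$. Taking the trace shows that $\tau-\sum_i\theta_i$ is constant. Therefore
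$$|E|\lesssim(\varepsilon_n/\eta)^{1/(2k)}.\tag{16}$$

We now use the Remez inequality. For a polynomial $P$ of degree at most $2k$, an interval $I'$ and a measurable set $F\subset I'$, it states that
$$\sup_{I'}|P|\le\big(4|I'|/|F|\big)^{2k}\sup_F|P|.\tag{17}$$

**Step 4: the case $2k\bar\alpha<1$.** Put $P_*=\sup_IP$. Apply (17) to the sublevel sets of $P$. It shows that the decreasing rearrangement of $P^{-\bar\alpha}$ on $I$ is at most $P_*^{-\bar\alpha}(4|I|/x)^{2k\bar\alpha}$ at the point $x$. Also $\int_IP^{-\bar\alpha}\ge|I|P_*^{-\bar\alpha}$.

The ratio in (15) is therefore $\lesssim(|E|/|I|)^{1-2k\bar\alpha}$. By (16) and the choice of $\eta$, we have $|E|/|I|\lesssim(\log n)^{-1/(4k)}\to0$.

**Step 5: the case $2k\bar\alpha=1$.** Since $\prod_iw_i=H/P\le1$, we have $P\ge H$ and
$$E\subset E'=\{\tau\in I:P(\tau)\le H\eta^{-k-1}\}.$$
On $E'$, each of the $k+1$ weights is at least $\eta^{k+1}$. Step 3 thus gives $|E'|\lesssim\varepsilon_n^{1/(2k)}$.

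The set $E'$ is a union of at most $2k+1$ intervals. Let the longest have length $\beta$ and midpoint $\tau_0$; we may assume $\beta>0$. Then $\int_EP^{-\bar\alpha}\lesssim\beta H^{-\bar\alpha}$. For $|\tau-\tau_0|\ge\beta$, (17) gives $P(\tau)\lesssim H(|\tau-\tau_0|/\beta)^{2k}$. Hence
$$\int_IP^{-\bar\alpha}\gtrsim\beta H^{-\bar\alpha}\log\frac{|I|}{2\beta}\gtrsim\beta H^{-\bar\alpha}\log n,$$
and the ratio in (15) is $O(1/\log n)$.

In both cases, averaging (15) over the intervals and the conditioning variables gives $\sup_{G_0}\mathbb E_{G_0}\Pi(\mathcal B\mid X_{1:n})\to0$. $\square$
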